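\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rk}{\operatorname{rk}}

\title{On the Undecidable Empirical Content of Koopmans' Axioms with Finitely Many Prizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what finitely many observed comparisons of consumption streams imply about a preference satisfying Koopmans' axioms: stationarity, separability of the first one and the first two periods, and continuity, taken in the product topology. We construct a finite set of prizes on which every recursively enumerable set of positive integers is the set of answers, to one fixed question about delay, that are compatible with some finite list of strict comparisons. On this prize set the datasets that refute the axioms cannot be enumerated, so the axioms have no effective revealed preference characterization. The same holds, on a suitable prize set, if separability is required up to any fixed horizon. When indifference can be observed, testing stationarity and separability is undecidable on a suitable finite prize set, with or without continuity.
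\end{abstract}

\section{Introduction}

The purpose of this note is to determine how complicated the predictions of the standard axioms of intertemporal choice can be. The axioms are those of \citet{koopmans1960,koopmans1972}: a preference is stationary and continuous, and the first period and the first two periods are separable from the future. Over a connected space of prizes they are the usual foundation for discounted utility. We take the set of prizes to be finite, and continuity to refer to the product topology. \medskip

Formally, an analyst observes finitely many strict comparisons between streams, each of which delivers a null prize from some date on. She wishes to predict the answer to a further question: how many repetitions of a given plan must precede the stream $r$ before the agent prefers it to the stream $q$? We construct one (large) finite prize set, and one such question, for which the set of answers compatible with the data and the axioms can be \emph{any} recursively enumerable set of positive integers. The construction can be adapted to accommodate separability of the first $k$ periods, for any fixed $k$. \medskip

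This settles the form that a test of the axioms can take. A revealed preference characterization, such as acyclicity, lists the finite patterns of observations that refute a model. On our prize set, no algorithm can produce such a list for Koopmans' axioms. It is likewise undecidable whether a finitely generated partial order that already satisfies the axioms can be completed to a weak order that does. A second, simpler theorem shows that if indifference is observable, testing is undecidable on a suitable finite prize set whether or not continuity is imposed.

\subsection{Related Literature}

Our starting point is \citet{cc2023}. They show that an acyclic relation that is invariant under a commutative family of transformations has an invariant weak order extension; see \citet{pruss2013} for abelian groups. They also show, with finitely many prizes, that this fails for stationarity, and they leave non-commutative families and topology for further study. \citet{cc2024} characterize rationalizability under arbitrary invariance axioms, without continuity, by the absence of certain finite derivations. In a similar spirit, \citet{ces2017} show that the refutations of a theory with an effective universal axiomatization can be enumerated. Theorem~\ref{thm:main} shows that effective characterizations of this kind cannot in general be extended to cover continuity. Theorem~\ref{thm:word} shows that, even without continuity, they cannot be turned into decision procedures. \medskip

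Earlier negative results in this area concern finite axiomatizability \citep{ss1958} or running time: \citet{echenique2014} shows that testing separability on demand data is NP-hard. Additive representability of finite data is characterized by an enumerable list of cancellation conditions \citep{scott1964}, and \citet{eis2020} give a revealed preference axiom for discounted utility on budget data. In our setting, consistency with discounted utility is a finite system of polynomial equations and inequalities, and so is decidable \citep{tarski1951}. We know of no earlier undecidability result for Koopmans' axioms. See \citet{brw2008} for a modern treatment of the axioms, and \citet{diamond1965} for continuity in the product topology. \medskip

Our proofs borrow from algebra and from the theory of rewriting. Whether finitely many inequalities in a free group extend to an order invariant on one side is decidable; see \citet{cm2019}. Undecidability appears once relations are imposed \citep{gg1983,bg2012}, and Theorem~\ref{thm:word} rests on the latter paper. Reading rewrite rules as inequalities between increasing maps is standard in termination theory, where \citet{zantema1995} proves an undecidability result for terms. Subdividing relations into grids of squares is also a standard device. What is new here is a way of forcing exact integer arithmetic by strict comparisons, and of realizing it by a continuous preference that is separable for \emph{every} pair of short plans, observed or not.

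\section{Continuous Preferences}

Let $Z$ be a finite set of prizes, containing a null prize $0$, and let $X=Z^{\mathbb N}$ be the set of streams, with the product topology. A \emph{plan} is a finite string of prizes. We write $ux$ for the plan $u$ followed by the stream $x$, and $u^n$ for $n$ repetitions of $u$. A \emph{preference} is a complete and transitive relation $\succeq$ on $X$. We consider three axioms.
\begin{enumerate}
\item[(i)] {\bf Stationarity}: For all $z\in Z$ and $x,y\in X$, $x\succeq y\iff zx\succeq zy$.
\item[(ii)] {\bf $k$-Separability}: For all plans $u,u'$ of the same length, at most $k$, and all $x,y\in X$, $ux\succeq u'x\iff uy\succeq u'y$.
\item[(iii)] {\bf Continuity}: For all $x\in X$, the sets $\{y:y\succeq x\}$ and $\{y:x\succeq y\}$ are closed.
\end{enumerate}
A \emph{Koopmans preference} is one that is stationary, $2$-separable and continuous. \medskip

If $W_z:\R\to\R$ is a strictly increasing contraction for each $z\in Z$, then
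\begin{equation}\label{eq:rec}
U(zx)=W_z(U(x))
\end{equation}
has a unique bounded solution $U$. It is continuous and represents a stationary preference. We call such a preference \emph{$k$-regular} if it is $k$-separable, and $ux\not\sim u'x$ whenever $u\neq u'$ are plans of the same length, at most $k$. For $k\ge2$, these are particularly well-behaved Koopmans preferences. \medskip

A \emph{dataset} is a finite list of statements $x\succ y$ or $x\sim y$ about streams that are eventually null. It is \emph{strict} if it contains no indifferences. A preference \emph{rationalizes} a dataset if it makes every statement true. Given a plan $p$ and streams $q$ and $r$, the \emph{switching point} of a preference is the least $n\geq0$, if there is one, for which $p^nr\succ q$. One may think of $r$ as a chore, which becomes acceptable once it is postponed for long enough. Recall that a set is \emph{recursively enumerable} if some algorithm lists its elements.

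\begin{theorem}\label{thm:main}
Let $k\ge2$. There are a finite prize set $Z$, a plan $p$, and eventually null streams $q$ and $r$ with the following property. For every recursively enumerable set $S$ of positive integers there is a strict dataset $D$ such that:
\begin{enumerate}
\item[(a)] every Koopmans preference that rationalizes $D$ has a switching point, and this point belongs to $S$;
\item[(b)] for every $n\in S$, some $k$-regular preference rationalizes $D$ and satisfies $p^nr\succ q\succ p^ir$ for all $0\le i<n$.
\end{enumerate}
\end{theorem}

Thus the switching points compatible with $D$ form exactly the set $S$. The first example illustrates the statement, and the second the mechanism behind it.

\begin{example}
Let $S$ be the set of primes. Then $D$ and the axioms predict that the agent's switching point is prime, and every prime is possible. Alternatively, let $S$ be the set of even numbers above $2$ that are not sums of two primes. Then $D$ refutes Koopmans' axioms if and only if Goldbach's conjecture is true.
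\end{example}

\begin{example}
Let $f,h,s$ be prizes, and suppose we observe $hs0^\infty\succ fh0^\infty$. By separability $hsx\succ fhx$ for every $x$, and by stationarity $hs^nx\succ f^nhx$ for every $n\geq 1$. If the streams $s^nx$ are used as a ruler, this single observation says that $h$ grows at least as fast as the solution of the recursion $h(n+1)=f(h(n))$. Addition and multiplication are defined by such recursions. Continuity ensures that readings on the ruler are finite, since a stream that is worse than $s^\infty$ is worse than some $s^nx$.
\end{example}

\subsection{Testable Implications}

An \emph{effective revealed preference characterization} of a class of preferences is a recursively enumerable list of forbidden datasets, such that a dataset is rationalizable within the class if and only if it contains none of them. Acyclicity, as in \citet{richter1966}, is the basic example. If such a list exists, the non-rationalizable datasets are recursively enumerable.

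\begin{corollary}\label{cor:test}
Let $k$ and $Z$ be as in Theorem~\ref{thm:main}, and let $\mathcal P$ be any class of Koopmans preferences that contains the $k$-regular ones. The set of strict datasets that no member of $\mathcal P$ rationalizes is not recursively enumerable. Hence $\mathcal P$ has no effective revealed preference characterization, and rationalizability within $\mathcal P$ is undecidable.
\end{corollary}

\begin{proof}
Choose $S$ whose complement is not recursively enumerable. Let $D_n$ consist of $D$ and the comparisons in (b). Then $D_n$ is rationalizable within $\mathcal P$ if and only if $n\in S$.
\end{proof}

In particular, for any effectively axiomatized theory that proves only true statements, some dataset violates Koopmans' axioms although the theory cannot prove that it does.

\begin{remark}
For $k$-regular preferences Theorem~\ref{thm:main} is sharp: on any finite prize set, the strict datasets they rationalize \emph{are} recursively enumerable. Indeed, $k$-regularity and agreement with the data amount to finitely many strict inequalities for $U$, which hold with a uniform margin because $X$ is compact. They survive uniform approximation of the $W_z$ on the range of $U$ by strictly increasing contractions whose modulus stays bounded away from one. We may therefore take the $W_z$ piecewise linear with rational coefficients. Then $U(x)$ is computable to any accuracy from a prefix of $x$ of known length, so the inequalities can be confirmed in finite time.
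\end{remark}

\subsection{Extensions of Preorders}

The difficulty persists when invariance and transitivity, without completeness, imply nothing of interest. The relation \emph{generated} by a strict dataset consists of the diagonal and all pairs $(ux,uy)$, where $u$ is a possibly empty plan and $x\succ y$ is observed. A preference \emph{extends} a partial order if it preserves all its strict comparisons.

\begin{corollary}
For each $k\ge2$ there are a finite prize set and a computable sequence of strict datasets $D_n^*$ such that each $D_n^*$ generates a closed, stationary, $k$-separable partial order, but it is undecidable for which $n$ this order extends to a Koopmans preference.
\end{corollary}

\begin{proof}
We use a device of \citet[Example 5]{cc2023}. Take $D_n$ as above. The $D$ constructed in the appendix forces $p^ir$ to increase with $i$, so of the comparisons $q\succ p^ir$ we need only keep $q\succ p^{n-1}r$. All $D_n$ then have the same size, and each observation compares two distinct streams. For each observation $x\succ y$, introduce two new prizes $z,z'$ and replace the observation by
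\[
z0^kx\succ z'0^ky,\qquad z'0^kx\succ z0^ky.
\]
Call the result $D_n^*$. A stationary preference that satisfies these two comparisons has $x\succ y$, since otherwise $z0^kx\succ z'0^ky\succeq z'0^kx\succ z0^ky\succeq z0^kx$. Conversely, a rationalization of $D_n$ gives one of $D_n^*$ if new prizes are treated as copies of $0$. So $D_n^*$ is rationalized by a Koopmans preference if and only if $n\in S$.

It remains to check the generated relation. In each off-diagonal pair, the last new prize of either stream identifies the observation $x\succ y$. It is followed by $0^kx$ in the better stream and by $0^ky$ in the worse. Thus no stream is both better in one pair and worse in another, and the relation is a partial order. It is stationary because $z\ne z'$. It is $k$-separable because any two distinct related streams differ after date $k$. It is closed because the pairs $(ux,uy)$ accumulate only on the diagonal.
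\end{proof}

\section{Discontinuous Preferences}

Part (a) of Theorem~\ref{thm:main} uses continuity. Our second result does not depend on whether continuity is assumed, but it does use observations of indifference.\footnote{Koopmans measured the distance between streams by the supremum over dates. With finitely many prizes every preference is continuous in that sense, so Theorem~\ref{thm:word} is the result that applies to it.}

\begin{theorem}\label{thm:word}
Let $k\geq2$. There are a finite prize set $Z$, a dataset $D$ of indifferences, a computable sequence of pairs $(x_n,y_n)$ of eventually null streams, and a recursively enumerable but undecidable set $S$, such that:
\begin{enumerate}
\item[(a)] if $n\in S$, every stationary, $2$-separable preference that rationalizes $D$ has $x_n\sim y_n$;
\item[(b)] if $n\notin S$, some continuous, stationary, $k$-separable preference rationalizes $D$ and has $x_n\succ y_n$.
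\end{enumerate}
\end{theorem}

So the out-of-sample predictions of a single dataset can be undecidable, for every model that lies between those in (a) and (b). Adding the observation $x_n\succ y_n$ to $D$ shows that, for each such model, the rationalizable datasets are not recursively enumerable.

\section{Conclusion}

Three questions remain. Our prize sets are large, and we do not know how few prizes suffice. They also grow with $k$, so the results do not cover separability at all horizons at once, or separability of every set of dates. Finally, the matching upper bound in the remark above is for regular preferences only; for all Koopmans preferences the problem may be harder still.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:graph} and~\ref{lem:sep} turn inequalities between composites of functions into preferences. Lemmas~\ref{lem:sound} and~\ref{lem:model} express Diophantine equations by such inequalities. \medskip

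A \emph{system} consists of finitely many \emph{symbols}, each a function symbol or a constant, and finitely many \emph{rules} $gh\rhd g'h'$. Here $g,h,g',h'$ are function symbols with $g\ne g'$ and $h\neq h'$. A \emph{term} is a string of function symbols followed by one constant.

To a system we attach a directed graph. Let $\ell=2k+1$. Begin with two vertices $*$ and $\bot$, and a loop at $\bot$ called $0$. For each symbol $g$ add a path $\bar g$ of $\ell$ edges, with new intermediate vertices. It runs from $*$ to $*$ if $g$ is a function symbol, and from $*$ to $\bot$ if $g$ is a constant. For each rule $gh\rhd g'h'$ add a copy of the grid $\{0,\dots,\ell\}^2$, whose edges go one step right or one step up. Identify its bottom, right, left and top sides with $\bar g$, $\bar h$, $\bar g'$ and $\bar h'$, respectively.

\emph{The prize set $Z$ is the set of edges.} Every path is a plan, but a plan need not be a path. A term $g_1\cdots g_m$ gives the stream $\bar g_1\cdots\bar g_m0^\infty$. Each unit square of each grid gives a \emph{square observation}
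\[
u0^\infty\succ u'0^\infty,
\]
where $u$ is the two-edge path right-then-up, and $u'$ is the path up-then-right. A stationary, $2$-separable preference that satisfies the square observations has
\begin{equation}\label{eq:rule}
\bar g\bar hx\succ\bar g'\bar h'x\qquad\text{for every rule $gh\rhd g'h'$ and every $x\in X$},
\end{equation}
since one path can be moved to the other across one unit square at a time. \medskip

A vertex of $\bar g$ has one \emph{coordinate}, its position in $\{0,\dots,\ell\}$, and an interior vertex of a grid has two. An edge is \emph{labelled} if it raises a coordinate from $k$ to $k+1$. On $\bar g$ its label is $g$. Inside a grid, its label is that of the nearer of the two sides parallel to it. Put $\eta(i)=i$ for $i\le k$ and $\eta(i)=i-\ell$ for $i>k$, and let $\eta(v)$ be the sum of $\eta$ over the coordinates of $v$. Since $\eta(0)=\eta(\ell)=0$, this is compatible with the identifications. A labelled edge changes $\eta$ by $1-\ell$. Every other edge, except the loop, changes it by $1$.

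\begin{lemma}\label{lem:graph}
No two edges have the same initial and terminal vertices. Let $P\ne Q$ be paths from $v$ to $w$ of the same length $n\le k$. Then neither uses the loop, and one of the following holds:
\begin{enumerate}
\item[(i)] $P$ and $Q$ have the same string of labels;
\item[(ii)] their strings of labels are the two sides of a rule, $2k+2-n\le\eta(v)\le2k$, and $\eta(w)<0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim could only fail for the two edges entering a vertex $(1,1)$, or the two leaving a vertex $(\ell-1,\ell-1)$. It holds there because $g\ne g'$ and $h\ne h'$.

A path of length at most $k$ that ends at $\bot$ is the only path of its length from its initial vertex. So $P$ and $Q$ avoid the loop. Comparing $\eta(v)$ with $\eta(w)$ shows that they contain the same number of labelled edges.

Call a coordinate \emph{low} if it lies in $\{1,\dots,k\}$. Each step of a path raises one coordinate by one. When a path passes through a side into another grid, its position along that side is kept, and the other coordinate starts again from $0$. Hence, within $k$ steps of $v$, only a coordinate that is low at $v$ can pass from $k$ to $k+1$, and such a coordinate cannot reach $\ell$.

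If $v$ has no low coordinate, neither path has a label. Suppose it has exactly one. Then either $v$ lies on some $\bar g$, or it lies inside a grid with its other coordinate above $k$. In the second case let $\bar g$ be the top or right side, whichever is parallel to the low coordinate. That coordinate can pass from $k$ to $k+1$ only on $\bar g$ or in a half grid adjacent to $\bar g$. So the only possible label is $g$, and (i) holds.

Finally, suppose that $v=(i,j)$ has two low coordinates, in the grid of $gh\rhd g'h'$. Both paths stay in the interior of that grid. If $w$ is in the lower left, lower right or upper left quadrant, both strings of labels are empty, $g$ or $g'$, respectively. If $w$ is in the upper right quadrant, each string is $gh$ or $g'h'$. In that case $\eta(v)=i+j\le 2k$, $i+j+n\ge2k+2$, and $\eta(w)<0$.
\end{proof}

Assign distinct powers of two $\tau(v)\ge1$ to the vertices, and let $\tau^*$ be the largest. Given $C\ge1$, fix $\delta>0$ with
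\begin{equation}\label{eq:small}
8\tau^*\delta\le1,\qquad 4C|Z|\delta<1,\qquad kC^{k+1}\delta^2<1,
\end{equation}
and put $\lambda=\delta^\ell$. Suppose that each symbol $g$ is assigned a strictly increasing map $G_g:\R\to\R$ with Lipschitz constant at most $C\lambda$. For an edge $e$ from $v$ to $w$, define
\[
W_e(\xi)=\begin{cases}
\tau(v)+\delta^{-\eta(v)}\,G_g\big(\delta^{\eta(w)}(\xi-\tau(w))\big)&\text{if $e$ has label $g$,}\\
\tau(v)+\delta\,(\xi-\tau(w))&\text{if $e$ has no label.}
\end{cases}
\]
Each $W_e$ is strictly increasing, with Lipschitz constant at most $C\delta$. Let $U$ solve \eqref{eq:rec}. A string in a subscript denotes a composite, so that $G_{gh}=G_g\circ G_h$. If $P$ is a path from $v$ to $w$ that avoids the loop and has string of labels $\pi$, the definition telescopes to
\begin{equation}\label{eq:path}
W_P(\xi)=\tau(v)+\delta^{-\eta(v)}\,G_\pi\big(\delta^{\eta(w)}(\xi-\tau(w))\big).
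\end{equation}
Since $U(0^\infty)=\tau(\bot)$, the stream of a term $\pi$ has utility $\tau(*)+G_\pi(0)$. The \emph{gap} of a rule $gh\rhd g'h'$ is the function $\Delta=G_{gh}-G_{g'h'}$.

\begin{lemma}\label{lem:sep}
Given $C$ and $\delta$ satisfying \eqref{eq:small}, there is $\rho\in(0,1)$ with the following property. Suppose that $|G_g(\xi)-\lambda\xi|\le\rho(1+|\xi|)$ for all $g$ and $\xi$, and that either
\begin{enumerate}
\item[(i)] every gap vanishes identically, or
\item[(ii)] for some $B>0$, every gap satisfies $0<\Delta\le CB$ everywhere, and $\Delta(\xi)\ge B$ for $|\xi|\ge1/2$.
\end{enumerate}
Then the preference represented by $U$ is $k$-separable.
\end{lemma}

\begin{proof}
Write $\tau^-(e)$ and $\tau^+(e)$ for the values of $\tau$ at the initial and terminal vertices of $e$. If every $G_g$ were $\xi\mapsto\lambda\xi$, then $U$ would be the discounted utility
\[
U_0(x)=\sum_{i\ge1}\delta^{i-1}\big(\tau^-(x_i)-\delta\tau^+(x_i)\big)\in(0,2\tau^*).
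\]
On $[0,2\tau^*]$ the maps $W_e$ differ from their affine counterparts by at most a constant multiple of $\rho$. As they are contractions with modulus $C\delta$, we can choose $\rho$ so that $|U-U_0|\le\delta^k/8$. Since $|U_0(x)-\tau^-(x_1)|\le2\tau^*\delta$, it follows that
\begin{equation}\label{eq:near}
|U(x)-\tau^-(x_1)|\le1/2\qquad\text{for all }x.
\end{equation}

Let $u$ and $u'$ be plans of length $n\le k$. Put $J_0(u)=\tau^-(u_1)$, $J_n(u)=-\tau^+(u_n)$, and $J_i(u)=\tau^-(u_{i+1})-\tau^+(u_i)$ for $0<i<n$. Then
\[
U_0(ux)-U_0(u'x)=\sum_{i=0}^n\delta^i\big(J_i(u)-J_i(u')\big).
\]
The coefficients are integers of absolute value at most $2\tau^*$. If one is nonzero, the sum has absolute value at least $\delta^k/2$, and $U(ux)-U(u'x)$ has the sign of this sum for every $x$.

Suppose then that all coefficients vanish. A nonzero difference of two powers of two determines both. So the decompositions into maximal paths, $u=P_1\cdots P_m$ and $u'=Q_1\cdots Q_m$, match: $P_i$ and $Q_i$ have the same length and the same endpoints. If $W_{P_i}=W_{Q_i}$ for all $i$, then $U(ux)=U(u'x)$ for every $x$. By Lemma~\ref{lem:graph} and \eqref{eq:path}, this always happens under hypothesis (i).

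Otherwise we are under hypothesis (ii). Cancelling initial pieces with equal maps, we may assume that $W_{P_1}\ne W_{Q_1}$. By Lemma~\ref{lem:graph}, after exchanging $u$ and $u'$ if necessary, $W_{P_1}>W_{Q_1}$ everywhere. If $m=1$ we are done. If $m>1$, fix $x$, and put $\xi=U(P_2\cdots P_mx)$ and $\xi'=U(Q_2\cdots Q_mx)$. For every $i$ we have $|W_{P_i}-W_{Q_i}|\le\delta^{-2k}CB$, and therefore $|\xi-\xi'|\le k\delta^{-2k}CB$.

Let $P_1$ have length $n_1$ and terminal vertex $w$. Since $P_2$ does not start at $w$, \eqref{eq:near} gives $|\xi-\tau(w)|\ge1/2$. Case (ii) of Lemma~\ref{lem:graph} and \eqref{eq:path} now give
\[
W_{P_1}(\xi)-W_{Q_1}(\xi)\ge\delta^{n_1-2-2k}B,
\]
whereas
\[
|W_{Q_1}(\xi)-W_{Q_1}(\xi')|\le(C\delta)^{n_1}k\delta^{-2k}CB.
\]
By \eqref{eq:small} the first bound exceeds the second. Hence $U(ux)>U(u'x)$ for every $x$.
\end{proof}

We turn to arithmetic. List the recursively enumerable sets of positive integers as $S_2,S_3,\dots$, so that $\{(j,n):n\in S_j\}$ is recursively enumerable. By the theorem of Davis, Putnam, Robinson and Matiyasevich \citep[see][]{davis1973}, there is a polynomial $\Phi$ with integer coefficients such that $n\in S_j$ if and only if $\Phi(j,n,y_1,\dots,y_m)=0$ has a solution in nonnegative integers.

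This can be put in the following form. There are a finite set $V$ of variables, including $a_0,a_1,a_2$, and a finite set $\mathcal E$ of equations, each of the form
\[
c=a+b\qquad\text{or}\qquad c=ab+a\qquad(a,b,c\in V),
\]
such that $n\in S_j$ if and only if $\mathcal E$ has a solution in integers $\ge2$ with $a_0=n+1$, $a_1=2$ and $a_2=j$. To see this, shift the variables and move the negative terms to the other side. Multiply both sides by $a_1$, add $a_1+a_1$ to both, and name every partial sum and product, using the same name for the two sides. Finally, replace $c=ab$ by $d=ab+a$ and $d=c+a$. \medskip

Our system has function symbols $s,R,R',E,K$, and $F_a^\pm,H_a^\pm$ for $a\in V$. Its constants are $o$, and $a^\pm$ for $a\in V\cup\{N\}$, where $N$ is one more variable. Its rules are, for $a\in V$,
\begin{gather*}
Rs\rhd sR',\qquad R's\rhd sR,\qquad Es\rhd sE,\qquad Ks\rhd sK,\qquad F_a^+s\rhd sF_a^+,\\
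KF_a^-\rhd F_a^-E,\qquad H_a^+K\rhd F_a^+H_a^+,\qquad F_a^-H_a^-\rhd H_a^-E.
\end{gather*}
This fixes $Z$, which does not depend on $j$. Number the function symbols $1,\dots,M$, listing first $s$, then the $H_a^-$, then the $F_a^\pm$, and then the rest. Writing $\rk(g)$ for the number of $g$, we have $\rk(g)>\rk(g')$ in every rule $gh\rhd g'h'$.

For a term $\pi$ write $\pi+1$ for $ss\pi$, and write $[n]$ for $s^{2n}o$. Informally, $a^-$ and $a^+$ bracket an integer $a$. The symbols $K$ and $E$ bracket the successor map, $F_a^\pm$ bracket $n\mapsto n+a$, and $H_a^\pm$ bracket $n\mapsto(n+1)a$. The \emph{term inequalities} for $j$ are
\begin{align*}
&so>o,\quad Eo>[1],\quad Ro>[2],\quad N^-+1>KN^+,\\
&[2]>a_1^-,\quad [j]>a_2^->[j-1],\\
&sa^->a^->[1],\quad a^++1>Ra^- &&(a\in V\cup\{N\}),\\
&N^->a^+,\quad T_a^+o>a^+,\quad a^->T_a^-o &&(a\in V,\ T\in\{F,H\}),
\end{align*}
together with
\begin{equation}\label{eq:eqn}
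c^-+1>T_a^+b^+,\qquad T_a^-b^-+1>c^+
\end{equation}
for each equation in $\mathcal E$. In \eqref{eq:eqn}, $T=F$ for the equation $c=a+b$, and $T=H$ for the equation $c=ab+a$.

For $S=S_j$, the dataset $D$ consists of the square observations and the term inequalities, read as strict comparisons between the corresponding streams. We let $p=\bar s\bar s$, and we let $q$ and $r$ be the streams of $a_0^-$ and $[1]$.

\begin{lemma}\label{lem:sound}
Every Koopmans preference that rationalizes $D$ has a switching point, and it belongs to $S_j$.
\end{lemma}

\begin{proof}
Identify terms with their streams, and write $>$ for $\succ$. By stationarity each function symbol preserves and reflects the order, and by \eqref{eq:rule} each rule holds strictly in front of every stream. In particular $[0]<[1]<\cdots$.

Let $a\in V\cup\{N\}$. The streams $s^na^-$ increase strictly and converge to $\bar s^\infty$, so $a^-<\bar s^\infty$ by continuity. The streams $[n]$ also converge to $\bar s^\infty$, so $[n]>a^-$ for large $n$. Give the variable $a$ the least such $n$ as its value, and denote this value by $a$ as well. All values are at least $2$, and $a_1=2$ and $a_2=j$. The switching point is $a_0-1$.

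For every $x$ we have $Rssx>sR'sx>ssRx$. Hence $R[n]>[n+2]$ for all $n\geq0$. As $a^-\ge[a-1]$, we obtain $a^++1>Ra^->[a+1]$. Thus
\[
a^-<[a]<a^+.
\]
In particular, $N^->a^+$ implies $a<N$ for $a\in V$.

By induction, $E[n]>[n+1]$ and $F_a^+[n]>[n+a]$ for all $n\geq0$. Next, $K[N]<KN^+<N^-+1<[N+1]$ and $K[n]+1<K[n+1]$. By downward induction, $K[n]<[n+1]$ for $0\le n\le N$. We claim that
\begin{align*}
F_a^-[n]&<[n+a]&&\text{if }n+a\le N,\\
H_a^+[n]&>[(n+1)a]&&\text{if }n\le N,\\
H_a^-[n]&<[(n+1)a]&&\text{if }(n+1)a\le N.
\end{align*}
For $n=0$ these follow from the term inequalities. Within the stated ranges, the inductive steps are
\begin{align*}
&F_a^-[n+1]<F_a^-E[n]<KF_a^-[n]<K[n+a]<[n+a+1],\\
&H_a^+[n+1]>H_a^+K[n]>F_a^+H_a^+[n]>F_a^+[(n+1)a]>[(n+2)a],\\
&H_a^-[n+1]<H_a^-E[n]<F_a^-H_a^-[n]<F_a^-[(n+1)a]<[(n+2)a].
\end{align*}

Take an equation in $\mathcal E$, and let $m$ be the value of its right side. The first inequality in \eqref{eq:eqn} gives $[m]<T_a^+[b]<T_a^+b^+<[c+1]$, so $m\le c<N$. The bound on $T_a^-[b]$ therefore applies, and the second inequality gives $[c]<T_a^-[b]+1<[m+1]$. So $c=m$. The values solve $\mathcal E$, and hence $a_0-1\in S_j$.
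\end{proof}

\begin{lemma}\label{lem:model}
Let $n\in S_j$. One can interpret the constants as real numbers, and the function symbols as strictly increasing Lipschitz maps $g:\R\to\R$, so that:
\begin{enumerate}
\item[(i)] $g(t)\ge t+\frac12$ for all $t$, with equality for all sufficiently negative $t$;
\item[(ii)] $g\circ h\ge g'\circ h'$ on $\R$ for every rule $gh\rhd g'h'$;
\item[(iii)] the term inequalities hold, and $[n+1]>a_0^->[n]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a solution of $\mathcal E$ in integers $\geq 2$ with $a_0=n+1$, $a_1=2$ and $a_2=j$, and an integer $N$ larger than all its values. Let $\theta>0$ be small. Put $o=0$, $s(t)=t+\frac12$, and $a^\pm=a\pm\theta$ for $a\in V\cup\{N\}$. Then $[i]=i$ for all $i$. For $a\in V$ put $a_*=a-(4N+26)\theta$.

For $g\in\{E,K,F_a^\pm\}$, let $g(t)=t+d_g(t)$. Here $d_g$ interpolates linearly between the following points, and is constant before the first and after the last:
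\begin{align*}
d_E:\quad&(-\tfrac12,\tfrac12),\ (0,1+\theta);\\
d_K:\quad&(-2N-4,\tfrac12),\ (-2N-3,1-3\theta),\ (N+\tfrac12,1-3\theta),\ (N+1,2);\\
d_{F_a^+}:\quad&(-\tfrac12,\tfrac12),\ (0,a+2\theta);\\
d_{F_a^-}:\quad&(-2N-3,\tfrac12),\ (-3,a-2\theta),\ (N+3,a_*).
\end{align*}
The last function has slope at most $\frac12$ everywhere, and slope $-4\theta$ on $[-3,N+3]$. Next let
\[
H_a^\pm(t)=\max\{t+\tfrac12,\ \alpha^\pm(t+1)\},\qquad
\alpha^+=\frac{a+2\theta}{1-3\theta},\qquad\alpha^-=\frac{a_*}{1+\theta}.
\]
For small $\theta$ we have $\alpha^\pm\ge\frac32$. So the first branch applies for $t\le-2$, and the second is strictly larger for $t\ge-1$. Finally, let $R(t)=t+\frac12$ for $t\le-\theta$, and
\[
R(i)=i+2+\theta/3,\qquad R(i+1-\theta)=i+2+2\theta/3\qquad(i=0,1,\dots),
\]
with linear interpolation in between. Put $R'(t)=R(t+\frac12)-\frac12$. All these maps are strictly increasing and Lipschitz, and satisfy (i). \medskip

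We check (ii). The rules $gs\rhd sg$ for $g\in\{E,K,F_a^+\}$ hold because $d_g$ is nondecreasing. The rule $Rs\rhd sR'$ holds with equality. The rule $R's\rhd sR$ says that $R(t+1)\ge R(t)+1$. This is an equality for $t\ge0$, follows from (i) for $t\le-\theta$, and holds on $[-\theta,0]$ by linearity.

With $d=d_{F_a^-}$, the rule $KF_a^-\rhd F_a^-E$ says that
\[
d_E(t)+d\big(t+d_E(t)\big)-d(t)\le d_K\big(F_a^-(t)\big).
\]
For $t\le-2N-\frac72$ the left side equals $\frac12$. For larger $t$ the right side is at least $1-3\theta$. The left side is at most $\frac34$ for $t\le-\frac12$, and at most $(1+\theta)(1-4\theta)\le1-3\theta$ for $-\frac12\le t\le N+1$. For $t\ge N+1$ the left side is at most $1+\theta$, and the right side is $2$.

Consider $H_a^+K\rhd F_a^+H_a^+$. If $H_a^+(t)=t+\frac12$, then $t<-1$, so $F_a^+(H_a^+(t))=t+1$ and the rule follows from (i). Otherwise $t>-2$, and
\[
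H_a^+(K(t))\ge\alpha^+(t+1)+\alpha^+(1-3\theta)=H_a^+(t)+a+2\theta\ge F_a^+(H_a^+(t)).
\]

Consider $F_a^-H_a^-\rhd H_a^-E$. If $t\le-3$, then $H_a^-(E(t))=t+1$ and the rule follows from (i). Otherwise $H_a^-(t)\ge-3$. As $H_a^-$ has Lipschitz constant $\alpha^-$,
\[
H_a^-(E(t))\le H_a^-(t)+\alpha^-(1+\theta)=H_a^-(t)+a_*\le F_a^-(H_a^-(t)).
\]

For (iii), note that $K(N^+)=N+1-2\theta$ and $R(a^-)=a+1+2\theta/3$. Also, $T_a^+(0)\ge a+2\theta$ and $T_a^-(0)\le a-2\theta$. The inequalities \eqref{eq:eqn} hold for small $\theta$, because $T_a^\pm(b^\pm)\to c$ as $\theta\to0$. The rest are immediate.
\end{proof}

Lemma~\ref{lem:sound} is part (a) of the theorem. To prove (b), fix $n\in S_j$ and take the interpretation from Lemma~\ref{lem:model}. Let $C_0\ge1$ be a common Lipschitz constant for its maps, and put $C=C_0+2M+1$. Choose $\delta$ satisfying \eqref{eq:small}, and take $\rho$ from Lemma~\ref{lem:sep}. We proceed in three steps. \medskip

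\textbf{Step 1: Passing to contractions.} For a function symbol $g$ define
\[
G_g^0(-\lambda^{2t})=-\lambda^{2g(t)}\quad(t\in\R),\qquad G_g^0(\xi)=\lambda\xi\quad(\xi\ge0).
\]
For a constant $g$ with value $t$ define $G_g^0(\xi)=\lambda\xi-\lambda^{2t}$. These maps are continuous and strictly increasing. Their Lipschitz constants are at most $C_0\lambda$, because $\lambda^{2g(t)-2t}\le\lambda$. For a function symbol, $G_g^0(\xi)=\lambda\xi$ outside a bounded interval. So the gaps $\Delta^0$ of the rules are nonnegative and bounded. A term $\pi$ with value $t$ has $G^0_\pi(0)=-\lambda^{2t}$, so the numbers $G^0_\pi(0)$ satisfy the inequalities of Lemma~\ref{lem:model}(iii). \medskip

\textbf{Step 2: Opening the gaps.} Choose $L$ so that $G^0_g(\xi)=\lambda\xi$ for all function symbols when $|\xi|\ge L$, and so that $|G^0_\pi(0)|<L$ for every subterm $\pi$ occurring in Lemma~\ref{lem:model}(iii). Given $\varepsilon,\gamma>0$ and a number $B\ge\varepsilon$ that bounds every $\Delta^0$, put
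\[
\psi(\xi)=\min\big\{\varepsilon\max\{1,|\xi|/L\}^\gamma,\ 2B\big\}.
\]
Let $G_g=G_g^0+\rk(g)\psi$ for function symbols, and $G_g=G_g^0$ for constants. Since $\psi=\varepsilon$ on $[-L,L]$, we can fix $\varepsilon$ so small that the numbers $G_\pi(0)$ still satisfy the inequalities of Lemma~\ref{lem:model}(iii), whatever $B$ and $\gamma$ are. Then fix $B$.

As $\gamma\to0$, the Lipschitz constant of $\psi$ tends to zero. So for small $\gamma$ each $G_g$ is strictly increasing, with Lipschitz constant at most $C\lambda$. Moreover, $G_h(\xi)-\lambda\xi$ is bounded uniformly in $\gamma$, so $\psi(G_h(\xi))/\psi(\xi)\to1$ uniformly in $\xi$. By \eqref{eq:small} and $M\le|Z|$ we have $C_0\lambda M\le\frac18$. Hence, for small $\gamma$ and all function symbols $g$ and $h$,
\[
\big|G_{gh}-G^0_{gh}-\rk(g)\psi\big|\le C_0\lambda M\psi+M\,|\psi\circ G_h-\psi|\le\psi/4.
\]
In each rule $1\le\rk(g)-\rk(g')\le M-1$. So each gap satisfies
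\[
\psi/2\le\Delta\le\Delta^0+M\psi\le CB.
\]
In particular $\Delta>0$, and $\Delta(\xi)\ge B$ for large $|\xi|$.

Now replace every $G_g(\xi)$ by $\sigma G_g(\xi/\sigma)$, and $B$ by $\sigma B$, with $\sigma>0$ small. This preserves the Lipschitz constants and the order of the numbers $G_\pi(0)$. It also achieves $|G_g(\xi)-\lambda\xi|\le\rho$ and hypothesis (ii) of Lemma~\ref{lem:sep}. The resulting $U$ is therefore $k$-separable, and it satisfies the inequalities of Lemma~\ref{lem:model}(iii). By \eqref{eq:path} it satisfies the square observations \emph{weakly}: the two paths around a unit square have the same labels, except at the central square, where they have $gh$ and $g'h'$ in that order. \medskip

\textbf{Step 3: Breaking ties.} Number the prizes by $\nu:Z\to\{1,\dots,|Z|\}$ as follows. The vertical edges of grids that do not lie on a side come first, and the horizontal edges that do not lie on a side come last. The remaining edges come in between, with those of $\bar g'$ before those of $\bar g$ whenever $\rk(g')<\rk(g)$. In every unit square, the horizontal edge leaving the lower left corner then has a higher number than the vertical one.

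Replace each $W_e$ by $W_e+\varepsilon'\nu(e)$, with $\varepsilon'>0$, and let $\tilde U$ be the new solution of \eqref{eq:rec}. Then $|\tilde U-U|\le2|Z|\varepsilon'$. Applying \eqref{eq:rec} once more,
\[
|\tilde U(x)-U(x)-\varepsilon'\nu(x_1)|\le2C\delta|Z|\varepsilon'<\varepsilon'/2.
\]
So $U(x)\ge U(y)$ and $\nu(x_1)>\nu(y_1)$ together imply $\tilde U(x)>\tilde U(y)$. In particular, $\tilde U$ satisfies the square observations.

Let $u\neq u'$ be plans of the same length, at most $k$. If $U(ux)=U(u'x)$ for all $x$, cancel their common prefix. We see that $\tilde U$ ranks $ux$ and $u'x$ strictly, for every $x$, according to $\nu$ at the first date where they differ. If instead $U(ux)>U(u'x)$ for all $x$, the difference is bounded away from zero by compactness, and it remains positive for small $\varepsilon'$. The finitely many inequalities of Lemma~\ref{lem:model}(iii) survive as well. Thus $\tilde U$ represents a $k$-regular preference that rationalizes $D$. Since $p^ir$ is the stream of $[i+1]$, it satisfies $p^nr\succ q\succ p^ir$ for $i<n$. This proves (b). \qed

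\begin{remark}
\citet{koopmans1960} also uses the condition that the ranking of $ezx$ against $e'zy$ does not depend on the common second prize $z$. The preferences constructed here satisfy it. If $e=e'$, this is stationarity. If $e\ne e'$, the first claim of Lemma~\ref{lem:graph} shows that the first period contributes at least $\delta$ in absolute value to $U_0(ezx)-U_0(e'zy)$. The later periods contribute at most $\delta/4$. So for small $\varepsilon'$ the ranking depends only on $e$ and $e'$.
\end{remark}

\section{Proof of Theorem~\ref{thm:word}}

\citet{bg2012} construct a finitely presented group $\Gamma$ that has an undecidable word problem and a linear order invariant under multiplication on both sides. Let $A\subseteq\Gamma$ be a finite set, closed under inverses, that contains the identity $1$, the generators, and all initial segments of the defining relators. A word over $A$ then represents $1$ if and only if it can be reduced to the empty word by two kinds of step: inserting or deleting the letter $1$, and exchanging two adjacent letters with one letter equal to their product, in either direction.

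Consider the system with function symbols $A$, one constant $o$, and a rule $gh\rhd g'h'$ whenever $gh=g'h'$ in $\Gamma$ and $g\neq g'$. Note that $h\neq h'$ follows. Let $Z$ be the associated prize set, and let $D$ consist of the square observations with $\succ$ replaced by $\sim$. Enumerate the words over $A$ as $w_1,w_2,\dots$, and let $S=\{n:w_n=1\text{ in }\Gamma\}$. Let $x_n$ and $y_n$ be the streams of the terms $w_no$ and $1^{|w_n|}o$, where $|w_n|$ is the number of letters. \medskip

Suppose that $n\in S$. Pad every word in a reduction of $w_n$ on the left with letters $1$, up to a common length. This shows that, for some $m$, the word $1^mw_n$ can be turned into $1^{m+|w_n|}$ by the rules. In a stationary, $2$-separable preference that rationalizes $D$, \eqref{eq:rule} holds with $\sim$ in place of $\succ$. Hence $\bar1^mx_n\sim\bar1^my_n$, and $x_n\sim y_n$ by stationarity. This proves (a). \medskip

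Suppose that $n\notin S$. Reversing the order of $\Gamma$ if necessary, we have $w_n>1$. Put $C=2|A|$, choose $\delta$ satisfying \eqref{eq:small}, and take $\rho$ from Lemma~\ref{lem:sep}. We use a standard way of letting an ordered group act on an interval \citep[see][]{dnr2014}. Give each $g\in\Gamma$ a weight proportional to $C^{-\|g\|}$, where $\|g\|$ is its word length over $A$. The weights are summable, and we normalize their total to $\rho$. Place disjoint open intervals $I_g$ with these lengths in $[1,1+\rho]$, in the order of $\Gamma$.

Let $\phi_h$ be the increasing homeomorphism of $[1,1+\rho]$ that maps each $I_g$ affinely onto $I_{hg}$. The intervals have full measure, so for $h\in A$ the map $\phi_h$ has Lipschitz constant at most $C$. Extend $\phi_h$ to $\R$ by $\phi_h(\lambda^i\xi)=\lambda^i\phi_h(\xi)$ for $\xi\in[1,1+\rho]$ and $i\in\mathbb Z$, and by the identity elsewhere. This is an action of $\Gamma$ that commutes with multiplication by $\lambda$. It has the same Lipschitz bounds, and $|\phi_h(\xi)-\xi|\le\rho|\xi|$.

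Set $G_g=\lambda\phi_g$ for $g\in A$. Set $G_o(\xi)=\lambda\xi+\xi_0$, where $\xi_0\in\lambda^iI_1$ and $i$ is so large that $\xi_0\le\rho$. Every gap vanishes. By Lemma~\ref{lem:sep}, $U$ represents a continuous, stationary, $k$-separable preference, and by \eqref{eq:path} it rationalizes $D$. Finally,
\[
U(x_n)-U(y_n)=\lambda^{|w_n|}\big(\phi_{w_n}(\xi_0)-\xi_0\big)>0.
\]
This proves (b). \qed

\begin{thebibliography}{99}

\bibitem[Bleichrodt et~al.(2008)]{brw2008}
Bleichrodt, H., K.~I.~M. Rohde, and P.~P. Wakker (2008): ``Koopmans' constant discounting for intertemporal choice: A simplification and a generalization,'' \emph{Journal of Mathematical Psychology}, 52, 341--347.

\bibitem[Bludov and Glass(2012)]{bg2012}
Bludov, V.~V. and A.~M.~W. Glass (2012): ``A finitely presented orderable group with insoluble word problem,'' \emph{Bulletin of the London Mathematical Society}, 44, 85--98.

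\bibitem[Caradonna and Chambers(2023)]{cc2023}
Caradonna, P. and C.~P. Chambers (2023): ``A note on invariant extensions of preorders,'' arXiv preprint.

\bibitem[Caradonna and Chambers(2024)]{cc2024}
Caradonna, P. and C.~P. Chambers (2024): ``Revealed invariant preference,'' arXiv:2408.04573.

\bibitem[Chambers et~al.(2017)]{ces2017}
Chambers, C.~P., F. Echenique, and E. Shmaya (2017): ``General revealed preference theory,'' \emph{Theoretical Economics}, 12, 493--511.

\bibitem[Colacito and Metcalfe(2018)]{cm2019}
Colacito, A. and G. Metcalfe (2018): ``Ordering groups and validity in lattice-ordered groups,'' arXiv:1809.02574.

\bibitem[Davis(1973)]{davis1973}
Davis, M. (1973): ``Hilbert's tenth problem is unsolvable,'' \emph{American Mathematical Monthly}, 80, 233--269.

\bibitem[Deroin et~al.(2014)]{dnr2014}
Deroin, B., A. Navas, and C. Rivas (2014): ``Groups, orders, and dynamics,'' arXiv:1408.5805.

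\bibitem[Diamond(1965)]{diamond1965}
Diamond, P.~A. (1965): ``The evaluation of infinite utility streams,'' \emph{Econometrica}, 33, 170--177.

\bibitem[Echenique(2014)]{echenique2014}
Echenique, F. (2014): ``Testing for separability is hard,'' arXiv:1401.4499.

\bibitem[Echenique et~al.(2020)]{eis2020}
Echenique, F., T. Imai, and K. Saito (2020): ``Testable implications of models of intertemporal choice: Exponential discounting and its generalizations,'' \emph{American Economic Journal: Microeconomics}, 12(4), 114--143.

\bibitem[Glass and Gurevich(1983)]{gg1983}
Glass, A.~M.~W. and Y. Gurevich (1983): ``The word problem for lattice-ordered groups,'' \emph{Transactions of the American Mathematical Society}, 280, 127--138.

\bibitem[Koopmans(1960)]{koopmans1960}
Koopmans, T.~C. (1960): ``Stationary ordinal utility and impatience,'' \emph{Econometrica}, 28, 287--309.

\bibitem[Koopmans(1972)]{koopmans1972}
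Koopmans, T.~C. (1972): ``Representation of preference orderings over time,'' in \emph{Decision and Organization}, ed. by C.~B. McGuire and R. Radner, North-Holland.

\bibitem[Pruss(2013)]{pruss2013}
Pruss, A.~R. (2013): ``Linear extensions of orders invariant under abelian group actions,'' arXiv:1309.7295.

\bibitem[Richter(1966)]{richter1966}
Richter, M.~K. (1966): ``Revealed preference theory,'' \emph{Econometrica}, 34, 635--645.

\bibitem[Scott(1964)]{scott1964}
Scott, D. (1964): ``Measurement structures and linear inequalities,'' \emph{Journal of Mathematical Psychology}, 1, 233--247.

\bibitem[Scott and Suppes(1958)]{ss1958}
Scott, D. and P. Suppes (1958): ``Foundational aspects of theories of measurement,'' \emph{Journal of Symbolic Logic}, 23, 113--128.

\bibitem[Tarski(1951)]{tarski1951}
Tarski, A. (1951): \emph{A Decision Method for Elementary Algebra and Geometry}, University of California Press.

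\bibitem[Zantema(1995)]{zantema1995}
Zantema, H. (1995): ``Total termination of term rewriting is undecidable,'' \emph{Journal of Symbolic Computation}, 20, 43--60.

\end{thebibliography}

\end{document}
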